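# Efficient Learning of Hidden Markov Models: How Many Non-Consecutive Correlations Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

How many lags does a method of moments need to learn a *hidden Markov model* (HMM) as accurately as maximum likelihood? The existing guideline is to match the time-constant $T$ of the hidden chain. We answer the question for slowly switching chains observed through a fixed sensor. Pairs of observations are asymptotically efficient if and only if the number of lags grows faster than $T^{1/3}$, and a single-sweep estimator attains this threshold. Triplets have the same threshold. With at least three hidden states, $r$-tuples have the threshold $T^{1/\max(r,3)}$. The reason is a parity law: beyond pairs, only even orders lower the threshold for the symmetric part of the probability flow between states, and only odd orders lower it for the antisymmetric part. For pairs and triplets, we also determine the exact efficiency at the threshold.

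## 1. Introduction

An HMM consists of a Markov chain $x_k\in\{1,\dots,X\}$ and observations $y_k\in\{1,\dots,Y\}$ that are independent given the chain. Its parameters are

$$[P]_{ij}=\Pr[x_{k+1}=j\mid x_k=i],\qquad [B]_{ij}=\Pr[y_k=j\mid x_k=i]. \tag{1}$$

Methods of moments estimate these from the frequencies of pairs or triplets of observations (e.g., Hsu et al., 2012; Anandkumar et al., 2012; Kontorovich et al., 2013). They read the data only once, but are less accurate than *maximum likelihood* (ML).

Mattila et al. (2020) narrowed this gap by adding non-consecutive tuples up to a lag $L$ (their $\bar\tau$). They proved consistency, and recommended taking $L$ comparable to the time-constant of the chain, beyond which correlations die out. This leaves open whether the gap can be closed, how many lags that takes, and whether larger tuples need fewer.

We study these questions where the choice of $L$ matters most, namely when the time-constant is large.

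### 1.1. Main Results and Outline

Our results, for a time-constant of order $T\to\infty$, are:

- A single-sweep, pair-based estimator that is asymptotically equivalent to counting the transitions of the hidden chain whenever $T^{1/3}\ll L\ll T$ (Theorem 1);
- A necessary and sufficient condition on $L$ for efficiency, for every tuple size (Theorem 2);
- The exact leading-order optimal variance for pairs and for triplets (Theorem 3), with an extension to unknown sensors (Proposition 1);
- A proof that the estimator of Mattila et al. (2020) needs $L\gg T^{1/2}$, and is at most 63% efficient on a symmetric two-state chain when $L$ equals the time-constant (Proposition 2).

Sections 2 and 3 set up the problem, and Section 4 gives the estimator and the theorems. Related work and an example follow in Sections 5 and 6. All proofs are in the appendix.

## 2. Preliminaries

### 2.1. Notation

We write $e_i$ for a unit vector, $\mathbb 1$ for the vector of ones and $\mathrm I\{\cdot\}$ for an indicator. The relation $a\ll b$ means $a/b\to0$. Constants $C$, and those in $O(\cdot)$, never depend on $T$, $L$ or the sample size $N$.

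### 2.2. Hidden Markov Models

The HMM is stationary, with $X\ge2$ states and stationary distribution $\pi$. Let $\eta_k=e_{y_k}$ and $b_i=B^\top e_i$, so that $\mathrm E[\eta_k\mid x]=b_{x_k}$. The differences $d_{ij}=b_j-b_i$ lie in $H=\{u\in\mathbb R^Y:\mathbb 1^\top u=0\}$.

### 2.3. Problem Formulation

**Problem 1.** For a fixed $r\ge2$, determine how fast $L$ must grow for the frequencies of $r$-tuples with lags up to $L$ to yield an estimate of $P$ with the accuracy of ML.

**Assumption 1.** $P=I+Q/T$ with $T\to\infty$. The matrix $Q$ is fixed, with zero row sums and positive off-diagonal entries $q=(q_{ij})_{i\ne j}$.

**Assumption 2.** $B$ is fixed, has positive entries and has full row rank.

**Assumption 3.** $B$ is known.

Under Assumption 1, the time-constant is of order $T$ and $\pi$ does not depend on $T$. All three assumptions are in force throughout, except that Proposition 1 drops the third. We put

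$$\Gamma=(BB^\top)^{-1}B,\qquad z_k=\Gamma\eta_k,\qquad\text{so that}\quad \mathrm E[z_k\mid x]=e_{x_k}.$$

## 3. Moments in Slowly Switching HMMs

### 3.1. Second-Order Moments

For $\tau\ge1$, the lagged pair probabilities are

$$M_2(\tau)=\mathrm E[\eta_0\eta_\tau^\top]=B^\top A(\tau)B,\qquad A(\tau)=\operatorname{diag}(\pi)P^\tau. \tag{2}$$

When $\tau\ll T$, we have $P^\tau\approx I+\tau Q/T$. The rates are therefore encoded in the *slope* of the moments as a function of the lag.

### 3.2. The Best Variance Attainable from Lagged Moments

Let $\mathcal G_{r,L}$ consist of all sums of functions that each depend on at most $r$ of the variables $y_0,\dots,y_L$. For a statistic $g$ with time shifts $g_k$, let

$$\sigma^2(g)=\lim_{N\to\infty}\frac1N\operatorname{Var}\sum_{k=1}^Ng_k .$$

Fix a smooth scalar target $\psi(q)$ with gradient $c\neq0$ at the true rates. Consider any estimator that is a differentiable function of the tuple frequencies and is consistent near $q$. By the delta method, its asymptotic variance is $\sigma^2(g)$, where $g\in\mathcal G_{r,L}$ is its linearization. Consistency forces $\nabla_q\mathrm E g=c$. The variance is thus at least

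$$V_r(L)=\inf\{\sigma^2(g):\ g\in\mathcal G_{r,L},\ \nabla_q \mathrm Eg=c\}. \tag{3}$$

Conversely, (3) is the variance of the optimally weighted generalized method of moments (Hansen, 1982).

Define

$$h_{ij}=c_{ij}/\pi_i,\qquad h_{ii}=0,\qquad v=\sum_{i\ne j}\pi_iq_{ij}h_{ij}^2 .$$

An oracle that sees the hidden chain has Cramér–Rao bound $Tv+O(1)$. We call the moments *efficient* if $V_r(L)/(Tv)\to1$. The ML variance is the Cramér–Rao bound for the observations (Bickel et al., 1998), so it lies between the oracle bound and (3). By Theorem 3 it is also asymptotic to $Tv$, and the two benchmarks agree.

### 3.3. Traffic and Currents

For distinct states $i,j,l$, let

$$a_{ij}=h_{ij}+h_{ji},\qquad a_{ijl}=h_{ij}+h_{jl}+h_{li}-h_{ji}-h_{lj}-h_{il}. \tag{4}$$

These are derivatives of $\psi$ in directions that preserve $\pi$. The first adds probability flow both ways between two states, and the second adds a circulation around three.

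For the *traffic* $\psi=\pi_iq_{ij}+\pi_jq_{ji}$, all three-index coefficients vanish. For the *current* $\psi=\pi_iq_{ij}-\pi_jq_{ji}$, which is nontrivial when $X\ge3$, all two-index coefficients vanish.

## 4. Efficient Estimation from Non-Consecutive Tuples

We first give a pair-based estimator, and then determine how many lags any method of moments needs.

### 4.1. Estimating the Transition Matrix from a Slope

**Step 1. Estimating Moments.** With $N'=N-L$, compute

$$\hat\pi=\frac1{N'}\sum_{k=1}^{N'}z_k,\qquad \hat M_2(\tau)=\frac1{N'}\sum_{k=1}^{N'}\eta_k\eta_{k+\tau}^\top .$$

**Step 2. Regressing on the Lag.** The least-squares slope weights

$$w_\tau=\frac{12\tau-6(L+1)}{L(L^2-1)},\qquad \tau=1,\dots,L, \tag{5}$$

satisfy $\sum w_\tau=0$ and $\sum\tau w_\tau=1$. Let $\hat F$ be the vector of off-diagonal entries of

$$\operatorname{diag}(\hat\pi)^{-1}\,\Gamma\Big(\sum_\tau w_\tau\hat M_2(\tau)\Big)\Gamma^\top .$$

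**Step 3. Removing the Curvature.** Parametrize a matrix $P$ with unit row sums by its off-diagonal entries $p$, and let $F(p)$ collect the off-diagonal entries of $\sum_\tau w_\tau P^\tau$. The estimate $\hat p$ is the limit of the iteration

$$p\leftarrow p+\hat F-F(p),\qquad\text{started at }p=0. \tag{6}$$

### 4.2. Analysis

#### 4.2.1. Computational Cost

Since $w_\tau$ is affine in $\tau$, two running sums maintain $\sum_\tau w_\tau\eta_{k+\tau}$. Steps 1 and 2 can therefore be merged into one sweep costing $O(Y)$ per sample, regardless of $L$. Each iteration of (6) costs $O(LX^3)$.

#### 4.2.2. Efficiency

Let $\hat p^\star$ be the oracle estimate, that is, the empirical transition probabilities of $x_1,\dots,x_N$.

**Theorem 1.** *Suppose that $T^{1/3}\ll L\ll T\ll N$. With probability tending to one, (6) converges geometrically and its limit defines a stochastic matrix. Moreover, $\sqrt{NT}(\hat p-\hat p^\star)\to0$ in probability, and*

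$$\sqrt{NT}\,(\hat p-p)\Rightarrow\mathcal N\big(0,\operatorname{diag}(q_{ij}/\pi_i)\big).$$

The proof shows that the slope responds to each hidden transition with a unit count. The condition $N\gg T$ only requires the expected number of transitions to diverge.

#### 4.2.3. Choice of Number of Lags

Define

$$\kappa_r^+=\begin{cases}r+1,&r\text{ even},\\ r,&r\text{ odd},\end{cases}\qquad \kappa_r^-=\begin{cases}r+1,&r\text{ odd or }r=2,\\ r,&r\ge4\text{ even}.\end{cases}$$

We say that $\kappa_r^+$ *applies* if some $a_{ij}\ne0$, and that $\kappa_r^-$ applies if some $a_{ijl}\neq0$. The following is our main result.

**Theorem 2.** *Fix $r\ge2$. Suppose that at least one exponent applies, and let $\kappa$ be the smallest that does. As $T,L\to\infty$,*

$$v+\frac{T}{CL^\kappa}-o(1)\ \le\ \frac{V_r(L)}T\ \le\ v+\frac{CT}{L^\kappa}+o(1). \tag{7}$$

*In particular, the moments are efficient if and only if $L\gg T^{1/\kappa}$.*

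The exponents $\kappa$ for the main targets are:

| Target | $r=2$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Traffic, or a rate $q_{ij}$ when $X=2$ | 3 | 3 | 5 | 5 | 7 | 7 |
| Current ($X\ge3$) | 3 | 4 | 4 | 6 | 6 | 8 |
| A rate $q_{ij}$ when $X\ge3$ | 3 | 3 | 4 | 5 | 6 | 7 |

Thus no weighting of pairs and triplets lowers the threshold in Theorem 1. The parity arises because reversing a jump negates $d_{ij}$, which multiplies a form of degree $r$ by $(-1)^r$.

Triplets can still improve the constant. For an $m$-linear form $W$ on $H$, let

$$\|W\|_i^2=\mathrm E\,W[\xi_1,\dots,\xi_m]^2,$$

where the $\xi_a$ are independent copies of $\eta_0-b_i$ given $x_0=i$. This is a norm because $B>0$.

**Theorem 3.** *For $r\in\{2,3\}$, as $T,L\to\infty$,*

$$\frac{V_r(L)}T=v+o(1)+\big(K_r+o(1)\big)\frac{T}{L^3}. \tag{8}$$

*Here*

$$K_2=\min\sum_i\pi_i\big(12\|\Phi\|_i^2+3\|\Psi\|_i^2\big)\quad\text{s.t.}\quad \Phi[d_{ij},d_{ij}]=-a_{ij},\quad 2\Psi[d_{ij},d_{il}]=a_{ijl},$$

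$$K_3=\min\,12\sum_i\pi_i\|\Phi_i\|_i^2\quad\text{s.t.}\quad \tfrac12(\Phi_i+\Phi_j)[d_{ij},d_{ij}]=-a_{ij}.$$

*The minima are over symmetric bilinear forms $\Phi,\Phi_i$ and antisymmetric bilinear forms $\Psi$ on $H$, with constraints for all distinct $i,j,l$.*

Both programs are feasible: take the symmetric and antisymmetric parts of $(u,u')\mapsto(\Gamma u)^\top h\,\Gamma u'$. Triplets remove the antisymmetric cost, and they let the pair weights adapt to the hidden state.

If $B$ is unknown, the constraint $\nabla_B\mathrm Eg=0$ must be added to (3). This costs nothing to leading order.

**Proposition 1.** *With $B$ unknown, Theorems 2 and 3 remain true for $r\geq3$. The variance (8) with $r=2$ remains attainable from lagged pairs together with consecutive triplets.*

Finally, let $V_{\rm seq}(L)$ be the asymptotic variance of the sequential estimator of Mattila et al. (2020, equations (17)–(21)).

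**Proposition 2.** *(i) If $\psi=q_{ij}$ and $L\ll T$, then*

$$V_{\rm seq}(L)/T\ge v+T/(CL^2)-o(1).$$

*(ii) Let $X=2$, $q_{12}=q_{21}$ and $\psi=q_{12}+q_{21}$, and let $\lambda$ be the second eigenvalue of $P$. If $L(1-\lambda)\to\theta\in(0,\infty)$, then*

$$\limsup\frac{Tv}{V_{\rm seq}(L)}\le\frac{(1-e^{-2\theta})^2}{2\big(1-(1+2\theta)e^{-2\theta}\big)}. \tag{9}$$

## 5. Related Work

The multiple-lag method of Mattila et al. (2020) was carried over to manifold-valued observations by Chen et al. (2022). Tran et al. (2016) studied optimal weighting of a fixed set of HMM moments. Mattila et al. (2017) and Khasminskii & Kutoyants (2015) obtain efficiency by following a moment estimate with a Newton step on the likelihood. Their guarantees hold for a fixed model, whereas ours require $T\to\infty$, but their estimators use more than the moments. To our knowledge, the number of lags that the moments themselves need has not been determined before.

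The closest antecedent of Step 2 is Müller & Stadtmüller (1999), who estimate the sum of squared jumps of a regression function by regressing lagged squared differences on the lag. Hao et al. (2021) give the exact covariance of such differences, and a minimax theory for the intercept among quadratic estimators. The weights (5) come from this literature, and the $L^{-3}$ noise variance of that particular slope follows from it. Similar weights appear in volatility estimation (Zhang, 2006; Barndorff-Nielsen et al., 2008), from which we borrow the cubic kernel of Appendix C. Our block statistics adapt pre-averaging (Jacod et al., 2009), and our variance decomposition is that of Hoeffding (1948). What we add are lower bounds over all moment estimators of each order, the parity law, the optimal constants, and oracle equivalence for the whole transition matrix.

Slow switching has also been studied for entropy rates (Peres & Quas, 2010) and state recovery (Kaddouri & Ndaoud, 2026). Abraham et al. (2021) give minimax rates near the opposite regime of independent observations.

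## 6. Numerical Evaluation

This section evaluates the limit formulas for $X=Y=2$; no simulations are involved. Put

$$u_i=\pi_i\left(\frac{[B]_{i1}[B]_{i2}}{([B]_{11}-[B]_{21})^2}\right)^2 .$$

Since $H$ is one-dimensional, Theorem 3 gives

$$K_2=12a_{12}^2(u_1+u_2),\qquad K_3=48a_{12}^2\frac{u_1u_2}{u_1+u_2}.$$

When $a_{12}\ne0$, triplets improve on pairs to leading order exactly if $u_1\ne u_2$.

Now let $q_{12}=q_{21}=1$ and $\psi=q_{12}+q_{21}$, and let the sensor err with probability $0.1$ in both states. Then $K_2/v=K_3/v\approx0.949$, which gives:

| $L/T^{1/3}$ | 0.5 | 1 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| Limiting efficiency | 0.12 | 0.51 | 0.89 | 0.97 | 0.99 |

For $T=10^6$, the 97% column corresponds to 300 lags. The time-constant is $5\cdot10^5$, and for that choice of $L$ ($\theta=1$) the bound (9) is below $0.63$.

## 7. Conclusion

Non-consecutive correlations close the gap to ML in slowly switching HMMs, and far fewer lags than the time-constant suffice. The threshold is $T^{1/3}$ for both pairs and triplets, and is governed by parity at higher orders. The results are to leading order in $T$, with a fixed sensor and rates of a common scale. Chains with several time scales, and the exact constants for $r\ge4$, are left open.

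## Appendix A. Decomposing the Variance

Write $\epsilon=1/T$, and let $n$ be the number of jumps in $x_0,\dots,x_L$. It is stochastically dominated by a binomial variable with parameters $(L,C\epsilon)$. For $\epsilon L\le1$, we therefore have

$$\Pr[n\ge1]=O(\epsilon L),\qquad \mathrm E[n^2\,\mathrm I\{n\ge2\}]=O(\epsilon^2L^2),\qquad \nabla_q\log\Pr[x_0,\dots,x_L]=O(1+n), \tag{10}$$

the last by direct differentiation. All entries of $P$ are at least $\epsilon/C$, so Doeblin's bound gives

$$\|P^k-\mathbb 1\pi^\top\|\le Ce^{-k\epsilon/C}. \tag{11}$$

The functional $\sigma$ is a seminorm. Shifting individual terms of a statistic in time changes neither $\sigma$ nor the mean. We write $\equiv$ for equality up to such shifts.

Every function of $y_k$ is affine in $\eta_k$. Hence, for any sequence $u=(u_k)$ of probability vectors, each $g\in\mathcal G_{r,L}$ has a unique expansion

$$g=\sum_{S\subset\{0,\dots,L\},\ |S|\le r}g_S^u\big[(\eta_k-u_k)_{k\in S}\big]$$

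in multilinear forms on $H$. For nonempty $S\subset\mathbb Z$, let $W^u_S$ be the sum of the coefficients of $S$ over all shifts $g_k$. It vanishes unless the span $s(S)=\max S-\min S$ is at most $L$.

We use the superscript $x$ when $u_k=b_{x_k}$, and the superscript $i$ when $u_k=b_i$ for all $k$. The forms $W_S^i$ are translation invariant. We abbreviate $W_\tau^i=W^i_{\{0,\tau\}}$ and $\mu_i=g^i_\emptyset$. Re-expanding gives

$$W_R^u=\sum_{S\supset R}W_S^i\big[\,\cdot\,,(u_k-b_i)_{k\in S\setminus R}\big]. \tag{12}$$

In particular, forms of the top order $r$ do not depend on $u$.

Let $\mathcal S$ contain the sets $S\subset\{0,\dots,L\}$ with $\min S=0$ and $|S|\le r$. At most $L^{m-1}$ of them have size $m$. Define

$$\mathcal E(g)=\sum_i\pi_i\sum_{S\in\mathcal S}\|W^i_S\|_i^2,\qquad \nu(g)=\sigma^2\big(g-\mathrm E[g\mid x]\big).$$

Given $x$, terms indexed by different sets are orthogonal. Together with the law of total variance, this yields

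$$\sigma^2(g)=\sigma^2(\mathrm E[g\mid x])+\nu(g),\qquad \nu(g)=\sum_{S\in\mathcal S}\mathrm E\,W_S^x\big[(\eta_k-b_{x_k})_{k\in S}\big]^2. \tag{13}$$

**Lemma 1.** *If $\nabla_q\mathrm Eg=c$, then $\sigma^2(g)\ge Tv-C+\max(0,1-C\epsilon L)\,\mathcal E(g)$.*

*Proof.* In the direction $\dot q_{ij}=q_{ij}h_{ij}$, the mean of $\mathrm E[g\mid x]$ has derivative $v$, and the hidden chain has Fisher information $\epsilon v+O(\epsilon^2)$ per step. The Cramér–Rao inequality for $\sum_{k\le N}\mathrm E[g_k\mid x]$, with $N\to\infty$, gives $\sigma^2(\mathrm E[g\mid x])\ge Tv-C$.

The event $x_{-L}=\dots=x_L=i$ has probability at least $\pi_i(1-C\epsilon L)$, and on it $W_S^x=W^i_S$ for all $S\in\mathcal S$. Now use (13). ∎

In Appendices B and C we assume $L\to\infty$ and $L\le\sqrt T$. This suffices because $V_r(L)$ is nonincreasing in $L$. For larger $L$, Lemma 1 and the upper bound at $\lfloor\sqrt T\rfloor$ give $V_r(L)/T\to v$. Monotonicity also extends the necessity claim of Theorem 2 to bounded $L$.

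## Appendix B. Lower Bounds in Theorems 2 and 3

Let $g$ be feasible in (3), and write $\mathcal E=\mathcal E(g)$. By Lemma 1, it suffices to bound $\mathcal E$ from below. All estimates are uniform in $g$.

### B.1. Two Identities

Let $(f_{jl})_{j\neq l}$ satisfy $\sum_lf_{jl}=\sum_lf_{lj}$ for all $j$. The direction $\dot q_{jl}=f_{jl}/\pi_j$ preserves $\pi$, and along it $\mathrm Eg$ has derivative $\sum f_{jl}h_{jl}$. For any reference state $i$, with $d_{ii}=0$,

$$\mathrm Eg=\mu_i+\sum_{S\in\mathcal S}\mathrm E\,W_S^i\big[(d_{i,x_k})_{k\in S}\big]. \tag{14}$$

To differentiate the term indexed by $S$, consider the paths on $\{0,\dots,s(S)\}$:

- The probability of staying at $j$ has derivative $-\epsilon s(S)\sum_lf_{jl}+O(\epsilon^2L^2)$.
- The probability of a single jump $j\to l$ at a given time has derivative $\epsilon f_{jl}+O(\epsilon^2L)$.
- By (10), the absolute derivatives for all other paths sum to $O(\epsilon^2L^2)$.

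By Cauchy–Schwarz, the error terms contribute

$$O\big(\epsilon^2L^2\cdot L^{(r-1)/2}\sqrt{\mathcal E}\big)=o\big(\epsilon L^{r/2}\sqrt{\mathcal E}\big).$$

Paths that start or end at $i$ contribute nothing, since one argument of $W_S^i$ is then zero.

First take $f_{ij}=f_{ji}=1$, with all other entries zero. Only the constant path at $j$ remains. Averaging the results for the reference states $i$ and $j$ gives

$$Ta_{ij}=-\frac12\sum_{S\in\mathcal S}s(S)\big(W_S^i+(-1)^{|S|}W_S^j\big)[d_{ij},\dots,d_{ij}]+o\big(L^{r/2}\sqrt{\mathcal E}\big). \tag{15}$$

Next take $f_{ij}=f_{jl}=f_{li}=1$ and $f_{ji}=f_{lj}=f_{il}=-1$. Constant paths drop out because the rows of $f$ sum to zero. What remains is the jump $j\to l$ minus the jump $l\to j$. Write $d_{ij}=\alpha+\delta$ and $d_{il}=\alpha-\delta$. Reversing the jump negates $\delta$, so only terms of odd degree in $\delta$ survive:

$$Ta_{ijl}=2\sum_{S\in\mathcal S}\ \sum_{J\subset S,\ |J|\text{ odd}}\phi(S,J)\,W_S^i[\delta\text{ on }J,\ \alpha\text{ on }S\setminus J]+o\big(L^{r/2}\sqrt{\mathcal E}\big). \tag{16}$$

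The sum over jump times is

$$\phi(S,J)=\sum_{k=\min S+1}^{\max S}(-1)^{|\{t\in J:\,t\ge k\}|}=\min S+\max S-2\operatorname{alt}(J),$$

where $\operatorname{alt}(J)=t_{(1)}-t_{(2)}+\dots+t_{(|J|)}$ is the alternating sum of the ordered elements of $J$.

### B.2. The Exponents

By Cauchy–Schwarz, sets of size $m$ contribute $O(L^{(m+1)/2}\sqrt{\mathcal E})$ to (15) and to (16). If $r$ is odd, the sets of size $r$ cancel in (15), because $W_S^i=W_S^j$ for them. Hence

$$T|a_{ij}|\le CL^{\kappa_r^+/2}\sqrt{\mathcal E}.$$

The bound $T|a_{ijl}|\le CL^{\kappa_r^-/2}\sqrt{\mathcal E}$ is immediate unless $r\ge4$ is even. In that case we must show that sets of size $r$ contribute only $O(L^{r/2}\sqrt{\mathcal E})$ to (16).

Fix an odd $m<r$, and label the elements of $S$ as $t_1,\dots,t_r$, in any order such that $J=\{t_1,\dots,t_m\}$. Up to a combinatorial factor, the contribution is $\sum_t\phi(t)W(t)$, summed over $t\in\mathbb Z^r$ modulo common translations. Here $W(t)$ is the value of the form in (16), taken to be zero if two coordinates coincide.

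Since $r$ is even, the maximum–minimums identity reads

$$\min S+\max S=\sum_{\emptyset\ne R\subsetneq S}(-1)^{|R|+1}\min R .$$

Also $J\neq S$. So $\phi$ is a fixed linear combination of functions $\chi$ that each depend on a proper subset of the coordinates and satisfy $\chi(t+k\mathbb 1)=\chi(t)+k$. The coefficients sum to zero, as $\phi$ is translation invariant.

Choose a coordinate $t_a$ in the subset of $\chi$, and write

$$\chi=(\chi-t_a)+(t_a-t_1)+t_1 .$$

The terms $t_1$ cancel in $\phi$. Because $r>2$, each remaining term ignores at least one coordinate. It is also translation invariant, and bounded by the span of the other $r-1$ coordinates.

For each such term, sum $W(t)$ over the ignored coordinate first. If $|R|=r-1$, then (12) gives

$$\sum_{t\notin R}W^i_{R\cup\{t\}}[\,\cdot\,,d_{ij}\text{ at }t]=W_R^j-W_R^i,$$

and likewise for $l$. Both $\alpha$ and $\delta$ are combinations of $d_{ij}$ and $d_{il}$. The contribution is therefore at most

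$$CL\sum_{R\in\mathcal S,\ |R|=r-1}\ \max_{i'}\|W_R^{i'}\|_{i'}\le CL^{r/2}\sqrt{\mathcal E},$$

as required. Thus $\mathcal E\ge T^2/(CL^\kappa)$, which proves the lower bound in (7).

### B.3. The Constants

Let $r\le3$. We may assume $\mathcal E=O(T^2/L^3)$, since otherwise the lower bound in (8) already holds. The remainders in (15) and (16) are then $o(T)$.

Put $d=d_{ij}$, and let $m(s)$ be the mean of $g$ under independent observations with law $b_i+sd$. This polynomial has degree at most three, so $\frac12(m''(0)+m''(1))=m'(1)-m'(0)$. In terms of the forms,

$$\sum_\tau(W_\tau^i+W_\tau^j)[d,d]=(W^j_{\{0\}}-W^i_{\{0\}})[d]=O(\sqrt{\mathcal E}). \tag{17}$$

Let sym and asym denote symmetric and antisymmetric parts, which are orthogonal in each $\|\cdot\|_i$. Define

$$\Phi_i=\epsilon\sum_\tau\Big(\tau-\frac{L+1}2\Big)\operatorname{sym}W_\tau^i .$$

Since $\epsilon L\sqrt{\mathcal E}\to0$, equations (15) and (17) give $\frac12(\Phi_i+\Phi_j)[d,d]=-a_{ij}+o(1)$. By Cauchy–Schwarz,

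$$\sum_\tau\|\operatorname{sym}W^i_\tau\|_i^2\ge12\,T^2L^{-3}\|\Phi_i\|_i^2 .$$

If $r=2$, the forms $W^i_\tau$, and hence $\Phi_i$, do not depend on $i$. Set $\Psi=\epsilon\sum_\tau\tau\operatorname{asym}W^i_\tau$. Then (16) reads $2\Psi[d_{ij},d_{il}]=a_{ijl}+o(1)$, and

$$\sum_\tau\|\operatorname{asym}W^i_\tau\|_i^2\ge(3-o(1))\,T^2L^{-3}\|\Psi\|_i^2 .$$

The minimum of a positive definite quadratic form under feasible linear constraints is continuous in their right-hand sides. Hence $\mathcal E\ge(K_r-o(1))T^2/L^3$. ∎

## Appendix C. Upper Bounds in Theorems 2 and 3

### C.1. Counting Hidden Transitions

Call $G\in\mathcal G_{r,L}$ a *counter* if all its $\mu_i$ vanish, $|G|=O(1/L)$, and $\|W_S^i\|_i=O(L^{-|S|})$ uniformly in $S$. By (12), the last bound then holds for $W_S^x$, uniformly in $x$.

Let $\gamma_k(i,j)$ be the mean of $G$ given that the chain equals $i$ before time $k$ and $j$ from time $k$ on. The *response* of $G$ is $\beta_{ij}=\sum_{k=1}^L\gamma_k(i,j)$. Put

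$$D=\mathrm E[G\mid x]-\sum_{k=1}^L\gamma_k(x_{k-1},x_k),\qquad\text{so that}\quad \mathrm E[G\mid x]\equiv\beta_{x_0x_1}+D .$$

**Lemma 2.** *If $G$ is a counter and $\epsilon L\le1$, then*

$$\nu(G)\le\mathcal E(G)+O(\epsilon/L),\qquad \sum_k|\operatorname{Cov}(D_0,D_k)|=O(\epsilon^2L),\qquad \nabla_q\mathrm ED=O(\epsilon^2L).$$

*Proof.* A jump in $[-L,L]$ has probability $O(\epsilon L)$. On that event, the sum in (13) is $\sum_mO(L^{m-1}L^{-2m})=O(L^{-2})$. This proves the first claim.

Next, $D=0$ when $n\le1$, and $|D|\le Cn/L$ otherwise. By (10), $\mathrm ED^2=O(\epsilon^2)$, while $\mathrm E[|D|\mid x_0]$ and $\nabla_q\mathrm ED$ are $O(\epsilon^2L)$. Covariances with $|k|\le L$ therefore sum to $O(\epsilon^2L)$. By the Markov property and (11), the others sum to $O((\epsilon^2L)^2/\epsilon)=O(\epsilon^2L)$. ∎

For $i\neq j$, the *slope counter*

$$G^{ij}=\sum_\tau w_\tau[z_0]_i[z_\tau]_j$$

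has response one at $(i,j)$ and zero elsewhere. Its first-order forms vanish at every state because $\sum w_\tau=0$. Thus $\mathcal E(G^{ij})=O(L^{-3})$.

**Lemma 3.** *If a counter $G$ has response $\beta_{ij}=h_{ij}+\varphi_j-\varphi_i$ for some vector $\varphi$, then*

$$V_r(L)\le(1+o(1))\big(Tv+T^2\mathcal E(G)\big).$$

*Proof.* Let $\zeta_i=\sum_{j\neq i}q_{ij}h_{ij}$, held fixed at the true rates, and let $g=TG-\zeta^\top z_0$. Then

$$\mathrm E[g\mid x]\equiv(Th_{x_0x_1}-\zeta_{x_0})+TD .$$

The bracket is a martingale difference with variance $Tv+O(1)$. Its mean under rates $q'$ is $\sum\pi_i(q')h_{ij}(q'_{ij}-q_{ij})$, which has gradient $c$ at $q$. Lemma 2 now gives $\nabla_q\mathrm Eg=c+O(\epsilon L)$, as well as

$$\sigma(\mathrm E[g\mid x])\le\sqrt{Tv}+O(\sqrt L),\qquad \sqrt{\nu(g)}\le T\sqrt{\mathcal E(G)}+O(\sqrt{T/L}).$$

The same computation applies to $g^{ij}=(TG^{ij}-q_{ij}[z_0]_i)/\pi_i$. The means of these statistics have Jacobian $I+O(\epsilon L)$, and $\sigma(g^{ij})=O(\sqrt T+TL^{-3/2})$. Adding them to $g$ with coefficients $O(\epsilon L)$ makes the gradient exactly $c$, and changes $\sigma(g)$ by $o(\sqrt T)$. ∎

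### C.2. The Exponents

Let $2\le m\le r$. Take $2m+1$ consecutive blocks of length $\ell=\lfloor L/(2m+1)\rfloor$ in $\{0,\dots,L\}$. For $a=1,\dots,m$, let $\Delta_a$ be the average of $z_k$ over block $m+1+a$ minus its average over block $a$.

The $\Delta_a$ are independent given $x$. Given a single jump $i'\to j'$ at time $k$, their means are $\rho_a(k)(e_{j'}-e_{i'})$. Here $0\le\rho_a(k)\le1$, and $\rho_a(k)=1$ for $k$ in the middle block. Hence $Z=\sum_k\prod_a\rho_a(k)\ge\ell$. Define the *block counter*

$$G_m^{ij}=-Z^{-1}[\Delta_1]_i\prod_{a=2}^m[\Delta_a]_j .$$

Its response is $1$ at $(i,j)$, $(-1)^m$ at $(j,i)$, and zero elsewhere. Its expansion at any state contains only sets of size $m$, with coefficients $O(L^{-m-1})$. Summing over shifts gives forms of size $O(L^{-m})$. It is thus a counter, with $\mathcal E=O(L^{-m-1})$.

For $r\ge3$, reproduce the symmetric part of $h$ by block counters of even order $\kappa_r^+-1$, and the antisymmetric part by block counters of odd order $\kappa_r^--1$. If all $a_{ij}$ vanish, the symmetric part is zero. If all $a_{ijl}$ vanish, the antisymmetric part has the form $\varphi_j-\varphi_i$ and can be omitted. For $r=2$, use $\sum h_{ij}G^{ij}$. In every case $\mathcal E=O(L^{-\kappa})$, and Lemma 3 completes the proof of Theorem 2. ∎

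### C.3. The Constant for Pairs

Extend the minimizers $\Phi,\Psi$ to symmetric and antisymmetric forms on $\mathbb R^Y$. Since the $b_i$ are linearly independent, adding a form with matrix $u\mathbb 1^\top+\mathbb 1u^\top$ achieves $\Phi[b_i,b_i]=0$ for all $i$, without changing $\Phi$ on $H$.

The constraints now say that $\Phi[b_i,b_j]$ is the symmetric part of $h$, and that $\Psi[b_i,b_j]$ has the same sums around triangles as its antisymmetric part. Thus $(\Phi+\Psi)[b_i,b_j]=h_{ij}+\varphi_j-\varphi_i$ for some $\varphi$. This is the response of the counter

$$G=\sum_\tau(w_\tau\Phi+w'_\tau\Psi)[\eta_0,\eta_\tau],\qquad w'_\tau=\tau\Big/\sum_{t=1}^Lt^2 .$$

Its first-order forms vanish, by $\sum w_\tau=0$ and the antisymmetry of $\Psi$. Since $\sum w_\tau^2\sim12/L^3$ and $\sum (w'_\tau)^2\sim3/L^3$, we get $\mathcal E(G)=(K_2+o(1))L^{-3}$. Lemma 3 applies.

### C.4. The Constant for Triplets

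Extend the minimizers $\Phi_i$ symmetrically to $\mathbb R^Y$. Let $\vartheta(s)=1-3s^2+2|s|^3$ on $[-1,1]$, and zero elsewhere. Its derivative is Lipschitz, and $\vartheta''(s)=12|s|-6$ on $[-1,1]$. Let $\rho$ be smooth and supported in $[-1,1]$, with integral one. Put

$$U(s_1,s_2)=-\partial_1\partial_2\big[\vartheta(s_2-s_1)\rho(s_1+s_2)\big]=\vartheta''(s_2-s_1)\rho(s_1+s_2)-\vartheta(s_2-s_1)\rho''(s_1+s_2).$$

Then $U$ integrates to zero in each variable, and $\int U(s,s+t)\,ds=\vartheta''(t)/2$. Its variation along all these lines is uniformly bounded.

Set $\omega(t_1,t_2)=L^{-3}U(t_1/L,t_2/L)$ if $0,t_1,t_2$ are distinct, and zero otherwise. Comparing sums with integrals gives, for $1\le\tau\le L$,

$$\sum_{t_1}\omega=O(L^{-3}),\qquad\sum_{t_2}\omega=O(L^{-3}),\qquad\sum_{|t_2-t_1|=\tau}\omega=w_\tau+O(L^{-3}). \tag{18}$$

Consider

$$\tilde G=\sum_{t_1,t_2}\omega(t_1,t_2)\sum_i[z_0]_i\,\Phi_i[\eta_{t_1},\eta_{t_2}].$$

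Each term has span at most $L$, and we shift it into $\{0,\dots,L\}$. By (18), the expansion at state $i$ has:

- third-order forms of size $O(L^{-3})$;
- pair forms $W_\tau^i=w_\tau\Phi_i+O(L^{-3})$;
- a first-order form and a constant $\mu_i$, both of size $O(L^{-2})$.

Hence $G=\tilde G-\sum_i\mu_i[z_0]_i$ is a counter with $\mathcal E(G)=(K_3+o(1))L^{-3}$.

To find its response, expand $G$ at state $i$. A set $S$ lies entirely on one side of the jump for $L-s(S)$ jump times. Therefore

$$\beta_{ij}+\beta_{ji}=\sum_{S\neq\emptyset}(L-s(S))\,G_S^i[d_{ij},\dots,d_{ij}]=-\sum_{S\in\mathcal S}s(S)\,W_S^i[d_{ij},\dots,d_{ij}],$$

where the coefficient of $L$ vanishes because $G$ has mean zero in state $j$. Averaging with the same identity at $j$ cancels the third-order terms, and leaves $\beta_{ij}+\beta_{ji}=a_{ij}+O(1/L)$.

Thus $h-\beta$ has symmetric part $O(1/L)$ and antisymmetric part $O(1)$. Block counters of orders two and three remove these parts while changing $\sqrt{\mathcal E}$ by $O(L^{-2})$. Lemma 3 completes the proof of Theorem 3. ∎

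## Appendix D. Proof of Theorem 1

We have $F(0)=0$. For $L|p|\le1$, the derivative of $P^\tau$ in a direction $\dot P$ is $\tau\dot P+O(\tau^2|p||\dot P|)$. Since $\sum\tau w_\tau=1$ and $\sum\tau^2|w_\tau|=O(L)$,

$$\nabla F(p)=I+O(L|p|). \tag{19}$$

At the true parameter, it follows that $F_{ij}=p_{ij}+O(\epsilon^2L)$.

Let $m_k^{ij}=\mathrm I\{x_k=i\}(\mathrm I\{x_{k+1}=j\}-p_{ij})$. With sums over $1\le k\le N'$, the difference

$$N'\hat\pi_i(\hat F_{ij}-F_{ij})-\sum m_k^{ij}=\sum\big(G_k^{ij}-F_{ij}[z_k]_i-m_k^{ij}\big) \tag{20}$$

has mean zero by (2). It is the sum of five terms:

1. The noise $\sum(G_k^{ij}-\mathrm E[G^{ij}_k\mid x])$. By orthogonality and Lemma 2, its variance is $O(NL^{-3}+N\epsilon/L+1/L)$. The last part accounts for sets within distance $L$ of either end, whose coefficients are still $O(L^{-|S|})$.
2. The sum $\sum D_k$, with variance $O(N\epsilon^2L)$ by Lemma 2.
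3. The boundary term from shifting the $\gamma_k$. It is bounded by a constant times the number of jumps within distance $L$ of either end, so its variance is $O(\epsilon L)$.
4. The term $-F_{ij}\sum([z_k]_i-\mathrm I\{x_k=i\})$, with variance $O(N\epsilon^2)$.
5. The term $(p_{ij}-F_{ij})\sum\mathrm I\{x_k=i\}$, with variance $O(N\epsilon^3L^2)$ by (11).

All five variances are $o(N\epsilon)$, so (20) is $o_p(\sqrt{N\epsilon})$.

By (11) and $N\epsilon\to\infty$, both $\hat\pi$ and the occupation frequencies converge to $\pi$ in probability. The $m_k^{ij}$ are bounded martingale differences. Their summed conditional covariances, divided by $N\epsilon$, converge in probability to $\operatorname{diag}(\pi_iq_{ij})$. The martingale central limit theorem therefore gives the stated normal limit for $\sqrt{NT}(\hat F-F(p))$. Moreover, $\hat p^\star_{ij}-p_{ij}$ is the ratio of $\sum_{k<N}m_k^{ij}$ to $\sum_{k<N}\mathrm I\{x_k=i\}$, in which the last $L$ terms are negligible. Hence

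$$\sqrt{NT}\big(\hat F-F(p)-(\hat p^\star-p)\big)\to0\quad\text{in probability.}$$

In particular, $\hat F=O_p(\epsilon)=o_p(1/L)$. By (19), for a small constant $\delta>0$ and with probability tending to one, the map (6) is a $\frac12$-contraction of the ball $|p|\le\delta/L$ into itself. Its fixed point satisfies $|\hat p|\le2|\hat F|$. Applying (19) again,

$$\hat p-p=\big(I+O_p(\epsilon L)\big)\big(\hat F-F(p)\big).$$

Both limits follow. Finally, $\hat p-p=o_p(\epsilon)$, so the estimated matrix is positive with probability tending to one. ∎

## Appendix E. Proofs of the Propositions

### E.1. Proof of Proposition 1

An extra constraint preserves the lower bounds. For the upper bounds, consider the linear map

$$(\alpha_i,\dot b_i)_i\mapsto\sum_i\Big(\alpha_ib_i^{\otimes3}+\pi_i\big(\dot b_i\otimes b_i\otimes b_i+b_i\otimes\dot b_i\otimes b_i+b_i\otimes b_i\otimes\dot b_i\big)\Big)$$

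on $(\mathbb R\times H)^X$. It is injective. Indeed, suppose the image is zero, and complete the $b_i$ to a basis. The coefficients of $b_l\otimes b_i\otimes b_i$, $l\ne i$, force $\dot b_i$ to be parallel to $b_i$. Then $\dot b_i=0$ since $\dot b_i\in H$, and so $\alpha=0$.

By duality, there is a fixed vector $g'$ of functions of $(y_0,y_1,y_2)$ that has mean zero on constant paths and satisfies $\nabla_B\mathrm Eg'=I+O(\epsilon)$. Since $\mathrm E[g'\mid x]$ vanishes unless a jump occurs, $\nabla_q\mathrm Eg'=O(\epsilon)$. By (11) and (13), each component has $\sigma=O(1)$.

For any statistic, the derivative of its mean along $(\dot b_i)$ is $\mathrm E\,W^x_{\{0\}}[\dot b_{x_0}]$. For a counter, nonconstant paths contribute $O(\epsilon L\cdot L^{-1})$ to this. The statistic $g=TG-\zeta^\top z_0$ of Lemma 3 therefore has $\nabla_B\mathrm Eg=O(M)$. Here $M=1+TL^{-2}$ for the counter of Appendix C.4, and $M=1$ for all the others, whose first-order forms vanish.

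The means of $(g^{ij})$ and $g'$ have joint Jacobian, with respect to $(q,B)$,

$$\begin{bmatrix}I+O(\epsilon L)&O(1)\\O(\epsilon)&I+O(\epsilon)\end{bmatrix}.$$

Both constraints can thus be met by adding to $g$ the $g^{ij}$ with coefficients $O(\epsilon L+\epsilon M)$, and $g'$ with coefficients $O(M)$. This changes $\sigma(g)$ by $o(\sqrt T)+O(M)$. That is $o(\sqrt T)$ when $M=1$, and $o(\sqrt T+TL^{-3/2})$ in the remaining case. ∎

### E.2. Proof of Proposition 2

Near the exact moments, the inequality constraints of the sequential estimator are inactive, and $A(\tau)$ is invertible for large $T$. The estimator then does the following:

- It fits $\hat\pi$ by least squares subject to $\mathbb 1^\top\hat\pi=1$, and sets $\hat A(0)=\operatorname{diag}(\hat\pi)$.
- It fits $B^\top\hat A(\tau)B$ to $\hat M_2(\tau)$ subject to $\hat A(\tau)\mathbb 1=\hat\pi$.
- It regresses $\hat A(\tau+1)$ on $\hat A(\tau)$.

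The first two operations are affine, and return the exact solution whenever a zero residual is possible. The last has the linearization

$$\dot P=\Big(\sum_{\tau=0}^{L-1}A(\tau)^\top A(\tau)\Big)^{-1}\sum_{\tau=0}^{L-1}A(\tau)^\top\big(\dot A(\tau+1)-\dot A(\tau)P\big). \tag{21}$$

(i) Perturb only $\hat M_2(L)$, in the direction $d_{ij}d_{ij}^\top$. Then $\dot A(L)=(e_j-e_i)(e_j-e_i)^\top$, and the other $\dot A(\tau)$ vanish. Since $A(\tau)=\operatorname{diag}(\pi)+O(\epsilon L)$, the linearization of $\hat q_{ij}$ has

$$W_L^i[d_{ij},d_{ij}]=-(T/L)\big(1/\pi_i+o(1)\big).$$

Hence $\mathcal E\ge T^2/(CL^2)$, and Lemma 1 applies.

(ii) Encode the state as $s_k=\pm1$. Conditioning on $x$ replaces $\dot A(\tau)$ by $e_{x_0}e_{x_\tau}^\top-A(\tau)$, where $A(\tau)=P^\tau/2$. By (21), the conditional mean of the linearization of $\hat\lambda$ is, up to shifts,

$$(s_1-\lambda s_0)\sum_{\tau=0}^{L-1}\lambda^\tau s_{-\tau}\Big/\sum_{\tau=0}^{L-1}\lambda^{2\tau}.$$

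This is a martingale difference. Its first factor has conditional variance $1-\lambda^2$, and $\mathrm E[s_ks_{k'}]=\lambda^{|k-k'|}$. As $\psi=T(1-\lambda)$, equation (13) gives

$$V_{\rm seq}(L)\ge T^2(1-\lambda^2)\,\frac{\sum_{\tau=0}^{L-1}(2\tau+1)\lambda^{2\tau}}{\big(\sum_{\tau=0}^{L-1}\lambda^{2\tau}\big)^2}.$$

Finally, $T^2(1-\lambda^2)\sim Tv$, and the fraction tends to

$$\int_0^\theta2te^{-2t}\,dt\Big/\Big(\int_0^\theta e^{-2t}\,dt\Big)^2 .$$

This is the reciprocal of the right-hand side of (9). ∎
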